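# The Price of a Partial Model in Table Based TD(0) with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamar, Di Castro and Meir (2012) modify TD(0) by averaging over transitions whose probability ratios are known. They prove that with a lookup table this lowers the asymptotic mean squared error, as the step size tends to zero on a fixed problem. We determine how far the guarantee extends to a fixed step size $\varepsilon$. For their Euclidean error it fails by an unbounded factor, on four states, for every $\varepsilon\in(0,1]$ and every discount factor $\gamma$.

We then consider the stationary mean squared error at the currently visited state. Let $\rho$ be the supremum of the factor by which an exact partial model multiplies this error, over all finite ergodic chains, rewards and partial models. With $\lambda=\varepsilon/(1-\gamma)^2$, we prove that

$$\rho=(1+o(1))\,\frac{(27+4\lambda)^2}{27(27+8\lambda)}\qquad\text{as }\frac{\varepsilon}{1-\gamma}\to0 .$$

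For small $\varepsilon$, the factor $\rho$ has order $1+\lambda$ when $\varepsilon^2/(1-\gamma)$ is below 32 by a fixed margin, and is infinite when it is above 32 by a fixed margin. The upper bounds do not depend on the mixing time or the number of states.

**Keywords:** reinforcement learning, temporal difference, partial models, constant step size, cycle popping

## 1. Introduction

Temporal difference learning evaluates a policy from one trajectory, with no model of the environment. Tamar et al. (2012) proposed a simple way to exploit part of a model. Each state $x$ has a *known set* $K_x$ of successors, whose probabilities are given up to a common factor. When the next state falls in $K_x$, their Integrated Partial Model (IPM) algorithm uses the weighted average over $K_x$ instead of the sampled value. This keeps the conditional mean of the update and lowers its variance. Their Theorem 8 concludes that table based IPM-TD(0) has a smaller asymptotic Mean Squared Error (MSE) than TD(0).

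That theorem is derived in the limit $\varepsilon\to0$ with the problem held fixed (see their footnote 7), and we do not dispute it. However, a user must choose $\varepsilon$ without knowing the chain, and one proposed use of the partial model is to permit a larger step. We therefore ask when the guarantee holds for all chains at once, and how badly it fails otherwise. We keep the most favorable setting: an exact partial model, a lookup table, and on-policy data.

For the Euclidean MSE, no positive step size works for all chains. For the MSE at the visited state, the worst case ratio $\rho$ between IPM-TD(0) and TD(0) behaves as follows when $\varepsilon\to0$. Here $H=1/(1-\gamma)$, and $\delta>0$ is fixed.

| Regime | Worst case ratio $\rho$ |
|---|---|
| $\varepsilon H^2\to0$ | tends to 1 |
| $\varepsilon H^2\to\lambda\in(0,\infty)$ | tends to $(27+4\lambda)^2/(27(27+8\lambda))>1$ |
| $\varepsilon H^2\to\infty$ and $\varepsilon^2H\le32-\delta$ | of order $\varepsilon H^2$ |
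| $\varepsilon^2H\ge32+\delta$ | infinite |

The last row is not a case of divergence. Both algorithms keep bounded iterates.

### 1.1 A High-Level Sketch of the Argument

When the chain moves from $x$ to $y$, TD(0) reads the table at $y$, and this is the entry it updates next. The values read and the values updated thus form the same sequence, shifted by one step. The exception is a *self-transition*, where the entry changes in between.

This exception causes a bias of order $\varepsilon H$. Averaging over a known set that contains $x$ alters the noise attached to the self-transition, and can turn a zero bias into a large one. At larger steps it also makes IPM give too little weight to known transitions, so that errors spread from exponentially rare states to common ones.

For the upper bounds we must show that nothing else goes wrong, however slowly the chain mixes. We do so by comparing TD(0) with a process that applies its updates one erased loop at a time. That process does not depend on where the trajectory starts.

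### 1.2 Related Work

The closest work is Tamar et al. (2012). Alharbi et al. (2023) use a different form of partial knowledge, and Pan and Schölkopf (2026) study control variates for TD. Geyer (1995) showed that conditioning can increase the variance of a Markov chain average. Our effect is different: for each fixed problem it disappears as $\varepsilon\to0$.

For constant steps and Markovian data, Srikant and Ying (2019) give upper bounds on the MSE that depend on the mixing time. Huo et al. (2022) expand the stationary bias in powers of $\varepsilon$, with problem dependent coefficients. Peng (2026) obtains near minimax sup-norm bounds for tabular TD. Our comparison needs two-sided estimates whose relative error is small uniformly over instances, which these results do not supply.

We borrow several ideas. The reverse time decomposition in Lemma 8 is of the kind used by Huo et al. and by Peng. Telescoping along the trajectory appears in Schapire and Warmuth (1996), and the Dirichlet form identity in the proof of Theorem 9 appears in Liu and Olshevsky (2020). Stacks and cycle popping are due to Diaconis and Fulton (1991) and Wilson (1996).

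### 1.3 Organization

Section 2 treats a single random variable. Section 3 defines the algorithms and states the main theorem. Section 4 derives the worst case for small steps, and Section 5 locates the threshold for larger ones. Section 6 concludes. Three proofs are deferred to the appendices.

## 2. Partial Knowledge of a Single Random Variable

Let $Y$ take finitely many values, with probability ratios known on a set $K$. The IPM estimator replaces $f(Y)$ by $(\mathcal Rf)(Y)$, where

$$(\mathcal Rf)(y)=\begin{cases}\mathrm E[f(Y)\mid Y\in K],&y\in K,\\ f(y),&y\notin K.\end{cases}\tag{1}$$

The operator $\mathcal R$ is a conditional expectation, and hence an orthogonal projection in $L^2$. It cannot increase a variance, but it can increase other quadratic forms. Define

$$\Psi(\mu)=\frac{(2+\mu)^2}{4(1+\mu)} .$$

**Lemma 1** *Let $\mathcal R$ be an orthogonal projection in finite dimension, and let $F$ be a quadratic form with $\|\xi\|^2\le F(\xi)\le(1+\mu)\|\xi\|^2$. Then $F(\mathcal R\xi)\le\Psi(\mu)F(\xi)$. Equality holds for some $\xi\ne0$ if $F(\xi)=\|\xi\|^2+\mu\langle\xi,v\rangle^2$ with $\|v\|=1$ and $\|\mathcal Rv\|^2=1/2$.*

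**Proof** Write $F(\xi)=\langle\xi,M\xi\rangle$, $u=\mathcal R\xi$ and $w=\mathcal RMu$. We may assume $w\ne0$. The Kantorovich inequality (Horn and Johnson, 1985) states that

$$\langle w,Mw\rangle\langle w,M^{-1}w\rangle\le\Psi(\mu)\|w\|^4.$$

Since $\|w\|^4=\langle w,Mu\rangle^2\le\langle w,Mw\rangle F(u)$, we get $\langle w,M^{-1}w\rangle\le\Psi(\mu)F(u)$. Hence $F(u)^2=\langle w,\xi\rangle^2\le\Psi(\mu)F(u)F(\xi)$.

For equality, write $v=(u_1+u_2)/\sqrt2$ with unit vectors $u_1$ in the range of $\mathcal R$ and $u_2$ in its kernel. The choice $\xi=u_1-\frac{\mu}{2+\mu}u_2$ gives $F(\mathcal R\xi)=1+\mu/2$ and $F(\xi)=2(1+\mu)/(2+\mu)$. ■

The next lemma is the source of the constant 32.

**Lemma 2** *If $\chi$ is the indicator of one outcome, then $\mathrm E[(\mathcal R\chi-\frac14)^2(1-\chi)]\le\frac1{16}$.*

**Proof** If the outcome is outside $K$ or has probability zero, then $\mathcal R\chi=\chi$ and the claim is clear. Otherwise let $k=\Pr(Y\in K)$ and $g=\mathrm E[\chi]/k$. The expectation equals

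$$k(1-g)(g-\tfrac14)^2+\tfrac{1-k}{16}=\tfrac1{16}-kg(g-\tfrac34)^2 .\qquad■$$

## 3. The Algorithms and Their Worst Case Ratio

In this section we describe the setting, explain the choice of performance measure, and state the main result.

### 3.1 Preliminaries

Let $(x_n)_{n\in\mathbb Z}$ be a stationary, finite, irreducible and aperiodic Markov chain, with kernel $P$ and marginal $\pi$. Let $\mathcal F_n=\sigma(x_k:k\le n)$. Fix $0<\gamma<1$ and $0<\varepsilon\le1$. The reward $r$ is a function of the state, and $V=(I-\gamma P)^{-1}r$. Put

$$H=\frac1{1-\gamma},\qquad\lambda=\varepsilon H^2,\qquad\eta=\sqrt{\varepsilon H}.$$

We write $(x,y)$ for a generic transition $(x_n,x_{n+1})$, and set $\chi=1\{x=y\}$ and $p_x=P(x|x)$. The unit vector at $x$ is $\mathbf 1_x$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is the $L^2$ norm under the stationary law. Constants in $O(\cdot)$ are absolute unless stated otherwise.

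On functions of $(x,y)$, the operator $\mathcal R$ applies (1) for each $x$, with law $P(\cdot|x)$ and set $K_x$. When $\mathcal R$ acts on a table, the table is viewed as a function of $y$. TD(0) and IPM-TD(0) are

$$\theta_{n+1}=\theta_n+\varepsilon\big(r(x)+\gamma\theta_n(y)-\theta_n(x)\big)\mathbf 1_x,\tag{2}$$

$$\theta^K_{n+1}=\theta^K_n+\varepsilon\big(r(x)+\gamma(\mathcal R\theta^K_n)(x,y)-\theta^K_n(x)\big)\mathbf 1_x.\tag{3}$$

For either recursion, the difference of two solutions contracts by $1-\varepsilon/H$ in the maximum norm whenever all states have been visited. Each recursion therefore has a unique bounded stationary solution. It is $\mathcal F_n$-measurable, and its moments are the limiting moments from any fixed initial table. The same holds when $r(x)$ is replaced by a bounded stationary $\mathcal F_{n+1}$-measurable input. We work with these solutions.

### 3.2 The Choice of Performance Measure

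The Euclidean comparison does not hold uniformly at any step size.

**Proposition 3** *For every $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$, there is a sequence of four state problems with rewards in $\{0,1\}$ along which*

$$\mathrm E|\theta_n-V|^2\to0,\qquad\liminf\mathrm E|\theta^K_n-V|^2\ge\varepsilon^2\gamma^2/12 .$$

*If the squared coordinates are weighted by $\pi$, the same holds with 36 in place of 12.*

**Proof** See Appendix A. ■

In that example an erroneous entry stays frozen while the chain is elsewhere. This suggests charging for an error only when the entry is in use. Define the *on-policy* MSEs

$$J=\mathrm E\big(\theta_n(x_n)-V(x_n)\big)^2,\qquad J^K=\mathrm E\big(\theta^K_n(x_n)-V(x_n)\big)^2.\tag{4}$$

Let $\rho=\rho(\varepsilon,\gamma)$ be the supremum of $J^K/J$ over all chains, rewards and known sets with $J>0$. Empty known sets show that $\rho\ge1$.

### 3.3 Main Result

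**Theorem 4** *There are absolute constants $\eta_0,C>0$, and for every $\delta\in(0,1)$ there are constants $\varepsilon_\delta,C_\delta>0$, such that the following hold.*

*(a) If $\eta\le\eta_0$, then $\rho=(1+O(\eta))\,\Psi(8\lambda/27)$.*

*(b) If $\varepsilon\le\varepsilon_\delta$, then $\rho\ge(1+\lambda)/C$. If also $\varepsilon^2H\le32-\delta$, then $\rho\le C_\delta(1+\lambda)$.*

*(c) If $\varepsilon\le\varepsilon_\delta$ and $\varepsilon^2H\ge32+\delta$, then $\rho=\infty$.*

In particular, along any sequence with $\varepsilon\to0$, we have $\rho\to1$ if and only if $\varepsilon/(1-\gamma)^2\to0$. To see this when $\lambda$ is bounded, note that $\eta^4=\varepsilon\lambda\to0$, so (a) applies.

## 4. The Worst Case for Small Step Sizes

In this section we derive formulas for $J$ and $J^K$ that are accurate uniformly over chains, and then optimize their ratio. From now on $\varepsilon\le1/4$, except in Appendix A.

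### 4.1 Definitions

Call $\xi(x,y)$ a *noise* if $\mathrm E[\xi\mid x]=0$. The error $e_n=\theta_n-V$ of TD(0) satisfies

$$e_{n+1}=G_ne_n+\varepsilon\xi(x,y)\mathbf 1_x,\qquad G_n=I+\varepsilon\mathbf 1_x(\gamma\mathbf 1_y-\mathbf 1_x)^T,\tag{5}$$

with the *Bellman noise* $\xi=\gamma(V(y)-PV(x))$. For an arbitrary noise $\xi$, let $J(\xi)=\mathrm E\,e_n(x_n)^2$ under (5).

For any recursion $v_{n+1}=v_n+\varepsilon d_n\mathbf 1_{x_n}$ we write

$$a_n=v_n(x_n),\qquad c_n=v_n(x_{n+1}),\qquad u_n=\gamma c_n-a_n .$$

The observation of Section 1.1 is the identity

$$a_{n+1}=c_n+\varepsilon\chi_nd_n .\tag{6}$$

Also, $c_n$ equals either $a_n$ or $a_{n+1}$. In stationarity this gives $\|c\|^2\le2\|a\|^2$ and $\|u\|\le3\|a\|$.

### 4.2 An Energy Inequality

**Lemma 5** *Let $\nu_n$ be bounded, stationary and $\mathcal F_{n+1}$-measurable, with $\mathrm E[\nu_n|\mathcal F_n]=0$. Let $v_n$ be the stationary solution with $d_n=\nu_n+\gamma(\mathcal Rv_n)(x,y)-v_n(x)$. Put $\omega=1-3\varepsilon-\sqrt{\varepsilon^2H/32}$, or $\omega=1-3\varepsilon$ if $x\notin K_x$ for every $x$. If $\omega>0$, then*

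$$\|a\|\le\Big(2\varepsilon H/\omega+\sqrt{3\varepsilon H/\omega}\Big)\|\nu\|.$$

**Proof** Let $A=\|a\|$, $\Delta=\|u\|$ and $\mathcal E=(1-\gamma^2)A^2+\Delta^2$. Given $\mathcal F_n$, the variable $u_n$ is a function of $y$, and $d=\nu+\mathcal Ru$. Thus $\|d\|\le\|\nu\|+\Delta$ and $\mathrm E[ad]=\mathrm E[au]$. Stationarity of $\mathrm E|v_n|^2$ gives

$$2\mathrm E[au]=-\varepsilon\|d\|^2.\tag{7}$$

Squaring (6) gives $\|c\|^2\le A^2-2\varepsilon\mathrm E[\chi ad]$. Since $2au=\gamma^2c^2-a^2-u^2$, we obtain

$$\mathcal E\le\varepsilon\|d\|^2-2\varepsilon\gamma^2\mathrm E[\chi ad].\tag{8}$$

So far the sign of $\omega$ has played no role. As $\mathcal R$ is self-adjoint in each row,

$$\mathrm E[\chi ad]=\mathrm E[\chi a\nu]+\mathrm E[a(\mathcal R\chi-\tfrac14)(1-\chi)u]+\mathrm E[a(\mathcal R\chi-\tfrac14)\chi u]+\tfrac14\mathrm E[au].$$

The absolute values of these terms are at most $A\|\nu\|$, $A\Delta/4$, $A^2/H$ and $\varepsilon\|d\|^2/8$. The second bound uses Cauchy–Schwarz and Lemma 2 given $\mathcal F_n$. The third uses $u=-a/H$ on self-transitions, and the fourth uses (7). Moreover,

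$$\frac{\varepsilon\gamma^2}2A\Delta\le\frac{\varepsilon\gamma^2}{4\sqrt{1-\gamma^2}}\,\mathcal E\le\sqrt{\frac{\varepsilon^2H}{32}}\,\mathcal E,$$

because $\gamma^4\le(1+\gamma)/2$. Substituting in (8), and using $(\varepsilon+\varepsilon^2/4)\|d\|^2\le3\varepsilon(\|\nu\|^2+\Delta^2)$, yields

$$\omega\mathcal E\le3\varepsilon\|\nu\|^2+2\varepsilon A\|\nu\|.$$

If $x\notin K_x$ for every $x$, then $\mathrm E[\chi ad]=\mathrm E[\chi a\nu]-\mathrm E[\chi a^2]/H$, and the same inequality follows with $\omega=1-3\varepsilon$. Finally, use $A^2\le H\mathcal E$ and solve for $A$. ■

### 4.3 Propagation of a Perturbation

Start the chain at $y$ and run $v_{n+1}=G_nv_n$. Define the symmetric matrix $Q_y$ and the weight $w_x$ by

$$v_0^TQ_yv_0=\mathrm E_y\sum_{n\ge0}a_n^2,\qquad w_x=\varepsilon[Q_x]_{xx}.$$

Neither depends on the reward or on the known sets. In this recursion, (6) takes the form

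$$\gamma c_n=\Gamma_na_{n+1}.\tag{9}$$

Here $\Gamma_n=\gamma':=\gamma/(1-\varepsilon/H)$ on self-transitions, and $\Gamma_n=\gamma$ otherwise. Note that $1-\gamma'\ge1/(2H)$.

**Lemma 6** *We have $\frac1{5\varepsilon}I\preceq Q_y\preceq\frac{2H}\varepsilon I$ and $w_x\ge\frac1{2(1-\gamma p_x)}$.*

**Proof** Direct expansion gives

$$|v_{n+1}|^2-|v_n|^2=\varepsilon(\Gamma_n^2a_{n+1}^2-a_n^2)-\varepsilon(1-\varepsilon)u_n^2.$$

Since $v_n\to0$, summing with $\Gamma_{-1}=0$ gives

$$|v_0|^2=\varepsilon\sum_n(1-\Gamma_{n-1}^2)a_n^2+\varepsilon(1-\varepsilon)\sum_nu_n^2 .$$

By (9), $\sum u_n^2\le4\sum a_n^2$. Both matrix bounds follow, in fact pathwise.

If $v_0=\mathbf 1_x$, all entries stay nonnegative. Each visit to $x$ then multiplies that entry by at least $1-\varepsilon+\varepsilon\gamma\chi$, and these factors are independent. Jensen's inequality gives $[Q_x]_{xx}\ge\sum_{k\ge0}(1-\varepsilon(1-\gamma p_x))^{2k}$, which implies the last claim. ■

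The following lemma takes the place of a mixing assumption.

**Lemma 7** *For every chain there is a matrix $Q^*\succeq0$ such that, for all $y$ and $v$,*

$$\Big|\sqrt{v^TQ^*v}-\sqrt{v^TQ_yv}\Big|\le(10\eta+100\eta^2)\sqrt{v^TQ_yv}.$$

**Proof** See Appendix B. ■

### 4.4 A Uniform Formula for the MSE

Let $e_n$ solve (5) for a noise $\xi$. Define $m_x=\mathrm E[e_n|x_n=x]$, $b(x)=m_x(x)$, and

$$\psi(x,y)=\xi(x,y)+\gamma m_x(y)-b(x),\qquad\zeta(x,y)=\psi(x,y)\mathbf 1_x+\frac{m_x-m_y}\varepsilon.$$

**Lemma 8** *We have $\mathrm E[\psi|x]=0$, $\mathrm E[\zeta|y]=0$, and*

$$J(\xi)=\|b\|^2+\varepsilon^2\mathrm E[\zeta^TQ_y\zeta],\qquad\mathrm E[\zeta\zeta^T]=\mathrm E[\psi^2\mathbf 1_x\mathbf 1_x^T].\tag{10}$$

*Consequently,*

$$\|\psi-\xi\|^2\le9J(\xi),\qquad\varepsilon\|\psi\|^2\le5J(\xi),\qquad\varepsilon\|\xi\|^2\le25J(\xi).\tag{11}$$

**Proof** By the Markov property, $\psi=\mathrm E[d_n|x,y]$. Each coordinate of $e_n$ has zero mean increment, so $\mathrm E[\psi|x]=0$. Next,

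$$\mathrm E[e_{n+1}|x,y]=m_x+\varepsilon\psi\mathbf 1_x=m_y+\varepsilon\zeta .$$

Conditioning on $y$ gives $\mathrm E[\zeta|y]=0$. Take second moment matrices of the last two expressions. The cross terms vanish, and $m_x$ and $m_y$ have the same law. This proves the second identity in (10).

The vector $\tilde e_n=e_n-m_{x_n}$ satisfies $\tilde e_{n+1}=G_n\tilde e_n+\varepsilon\zeta_n$, where $\zeta_n=\zeta(x_n,x_{n+1})$. Hence, with convergence in $L^2$,

$$e_n(x_n)=b(x_n)+\varepsilon\sum_{k<n}\mathbf 1_{x_n}^TG_{n-1}\cdots G_{k+1}\zeta_k .$$

Term $k$ has mean zero given $(x_j)_{j>k}$, while $b(x_n)$ and the later terms are functions of these states. The terms are therefore orthogonal. Shifting each one so that $k=-1$ and summing gives the first identity.

For (11), note that $\psi-\xi=\mathrm E[u_n|x,y]$ and $\|u\|\le3\|a\|$. The second inequality follows from (10) and Lemma 6. The third follows from the first two. ■

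Define a variance term, a bias term, and their total:

$$D(\xi)=\varepsilon\mathrm E[w_x\xi^2],\qquad B\xi=-\gamma\varepsilon(I-\gamma P)^{-1}\big(p_x\xi(x,x)\big)_x,\qquad F(\xi)=D(\xi)+\|B\xi\|^2.\tag{12}$$

**Theorem 9** *If $\eta$ is below an absolute constant, then every problem, with Bellman noise $\xi$, satisfies*

$$J=(1+O(\eta))F(\xi),\qquad J^K=(1+O(\eta))F(\mathcal R\xi).$$

**Proof** First let $\xi$ be any noise. By Lemma 7, we may replace $Q_y$ by $Q^*$ in (10), at a relative cost of $O(\eta)$. Since $\mathrm E[\zeta\zeta^T]$ is diagonal, only the entries $[Q^*]_{xx}=(1+O(\eta))w_x/\varepsilon$ matter. Thus

$$J(\xi)=(1+O(\eta))\big(\|b\|^2+D(\psi)\big).$$

Lemma 6 and (11) give $D(\psi-\xi)\le18\eta^2J(\xi)$. It remains to compare $b$ with $B\xi$.

Let $\kappa(x,y)$ be coordinate $y$ of $\zeta(x,y)$. Then $\mathrm E[\kappa|y]=0$, $\|\kappa\|\le\|\psi\|$, and $\mathrm E[a_{n+1}|x,y]=b(y)+\varepsilon\kappa$. From $\mathrm E[\psi|x]=0$ we have $b(x)=\gamma\mathrm E[c_n|x]$. Inserting (6),

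$$[(I-\gamma P)b](x)=\gamma\varepsilon\mathrm E[\kappa|x]-\gamma\varepsilon p_x\psi(x,x).$$

Let $b_1=\gamma\varepsilon(I-\gamma P)^{-1}\mathrm E[\kappa|x]$. Evaluating $\langle b_1,(I-\gamma P)b_1\rangle$ in $L^2(\pi)$ in two ways gives

$$\frac{\|b_1\|^2}H+\frac\gamma2\|b_1(x)-b_1(y)\|^2=\gamma\varepsilon\mathrm E[(b_1(x)-b_1(y))\kappa].$$

By Young's inequality, $\|b_1\|\le\varepsilon\sqrt H\|\psi\|$. Also $\psi(x,x)=\xi(x,x)-b(x)/H$, and $(I-\gamma P)^{-1}$ has norm at most $H$ in $L^2(\pi)$. Therefore

$$\|b-B\xi\|\le\varepsilon\sqrt H\|\psi\|+\varepsilon\|b\|=O(\eta)\sqrt{J(\xi)}.$$

The triangle inequality now gives $J(\xi)=(1+O(\eta))F(\xi)$ for every noise.

For IPM, let $e_n$ solve (5) with the noise $\mathcal R\xi$. Then $v_n=\theta_n^K-V-e_n$ satisfies the recursion of Lemma 5, with

$$\nu_n=\gamma\big((\mathcal Re_n)(x,y)-e_n(y)\big),\qquad\|\nu\|^2\le\mathrm E\,e_n(y)^2\le2J(\mathcal R\xi).$$

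For small $\eta$ we have $\omega\ge1/2$, so $\|v_n(x_n)\|=O(\eta)\sqrt{J(\mathcal R\xi)}$. Hence $J^K=(1+O(\eta))J(\mathcal R\xi)$. ■

### 4.5 Proof of Theorem 4(a)

*Upper bound.* For a noise, $p_x\xi(x,x)=\mathrm E[(\chi-p_x)\xi|x]$. Cauchy–Schwarz and Lemma 6 give

$$\|B\xi\|^2\le\gamma^2\varepsilon^2H^2\,\mathrm E[p_x(1-p_x)\xi^2]\le\lambda D(\xi)\max_{0\le p\le1}2\gamma^2p(1-p)(1-\gamma p).$$

Since $\gamma(1-p)\le1-\gamma p$, the maximum is at most $\max_{t\in[0,1]}2t(1-t)^2=8/27$. Hence $D\le F\le(1+8\lambda/27)D$. The weights in $D$ depend only on $x$, so $\mathcal R$ is an orthogonal projection for the inner product defined by $D$. Lemma 1 and Theorem 9 give the upper bound.

*Lower bound.* Take integers $L\ge1/\varepsilon$ and $N\ge1/\varepsilon^2$. For each $0\le j\le l\le L$, form a class $(l,j)$ of $N$ states. Every move to a class selects one of its states uniformly. From a state with $l<L$, the chain

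- stays with probability $1/3$,
- moves to class $(l+1,j+1)$ with probability $1/6$,
- moves to class $(l+1,j)$ with probability $1/2$.

The first two outcomes form the known set. From layer $L$, which has stationary mass $O(\varepsilon)$, the chain moves to class $(0,0)$.

Set $V=\alpha_1j+\alpha_2(l-j)$ and $r=(I-\gamma P)V$. The Bellman noise vanishes on layer $L$. Elsewhere it is a fixed centered function $\xi_0$ of the three outcomes, and every such function arises from some $\alpha_1,\alpha_2$.

We compute $w_x$ for $x$ below layer $L$. Start at $x$ with table $\mathbf 1_x$. A self-transition multiplies the table by $1-\varepsilon/H$. After any other transition, no cost accrues until the chain returns to $x$, say from $x'$. The table is then $(1-\varepsilon)v$, where $v=\mathbf 1_x+\varepsilon\gamma\mathbf 1_{x'}$. Thus

$$[Q_x]_{xx}=1+\tfrac13(1-\varepsilon/H)^2[Q_x]_{xx}+\tfrac23(1-\varepsilon)^2\mathrm E[v^TQ_xv].$$

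By symmetry, $x'$ is uniform given its class, so $|\mathrm E\mathbf 1_{x'}|\le N^{-1/2}\le\varepsilon$. Lemma 6 gives $\mathrm E[v^TQ_xv]=[Q_x]_{xx}+O(\eta^2)$. Solving,

$$w_x=\frac{1+O(\eta^2)}{2(1-\gamma/3)}.$$

The norm $\|B\xi\|$ lies between $|\mathrm E\,B\xi|=\gamma\varepsilon H|\mathrm E\,p_x\xi(x,x)|$ and $\gamma\varepsilon H\|p_x\xi(x,x)\|$. These agree up to a factor $1+O(\varepsilon)$. On the space of three outcomes, let $\hat\chi=(\chi-\frac13)/\sqrt{2/9}$. We obtain

$$F(\xi)=\frac{(1+O(\eta^2))\,\varepsilon}{2(1-\gamma/3)}\big(\|\xi_0\|^2+\mu\langle\xi_0,\hat\chi\rangle^2\big),\qquad\mu=\tfrac49\gamma^2(1-\gamma/3)\lambda .$$

The same formula holds for $\mathcal R\xi$, with $\mathcal R\xi_0$ in place of $\xi_0$.

Here $\mathcal R\chi$ takes the values $2/3$ and $0$ with equal probability, so $\|\mathcal R\hat\chi\|^2=1/2$. The equality case of Lemma 1 and Theorem 9 give a problem with $J^K/J=(1+O(\eta))\Psi(\mu)$. Finally, $\mu=8\lambda/27+O(\eta^2)$, and $\log\Psi$ is Lipschitz on $[0,\infty)$. ■

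## 5. The Critical Step Size

In this section we prove the remaining parts of Theorem 4 and describe a simple safeguard.

### 5.1 Below the Threshold

Suppose that $\varepsilon^2H\le32-\delta$ and $\varepsilon$ is small. Then $\omega$ in Lemma 5 is bounded below in terms of $\delta$. Apply that lemma to $\theta_n^K-V$, with $\nu=\mathcal R\xi$, and compare with (11). Up to a constant depending on $\delta$, this gives $J^K/J=O(\lambda+H)$. If $\eta>\eta_0$, then $H\le\lambda/\eta_0^2$. Otherwise part (a) applies. This proves the upper bound in (b).

**Lemma 10** *If $\varepsilon$ is below an absolute constant, $\gamma\ge1/2$ and $\varepsilon^2H\le33$, then $\rho\ge\lambda/C$ for an absolute constant $C$.*

**Proof** See Appendix C. ■

If $\gamma<1/2$, then $\lambda\le1\le\rho$. The lower bound in (b) therefore follows from Lemma 10 and part (c), which we prove next.

### 5.2 Above the Threshold

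**The chain.** Put

$$z_0=e^{\varepsilon/4},\qquad R=z_0^{-2},\qquad q=\frac1{4+R+R^2},\qquad s=q(R+R^2)=1-4q.$$

On $\{0,\dots,L\}$, let

$$P(i-2|i)=q\,1\{i\ge2\},\qquad P(i+1|i)=qR\,1\{1\le i\le L-1\}+qR^2\,1\{i\le L-2\},$$

and assign the remaining probability to the self-transition. Under the weights $R^i$, the flows between distinct states decompose into cycles $j\to j+1\to j+2\to j$ of strength $qR^{j+2}$. Hence $\pi(i)\propto R^i$.

Let $K_i=\{i,i-2\}$ for $2\le i\le L-2$. These two outcomes have probabilities $3q$ and $q$. Let $K_{L-1}$ be the whole state space, and let the other known sets be empty.

Take $V=-\mathbf 1_L$ and $r=(I-\gamma P)V$. The Bellman noise is at most 1 in absolute value and vanishes for $x\le L-2$. Lemma 5, with empty known sets, gives

$$J\le C(\varepsilon,\gamma)R^L.\tag{13}$$

**The mean error of IPM.** In this subsection, let $m_x=\mathrm E[\theta_n^K-V|x_n=x]$ and $b(i)=m_i(i)$. Define the mean target

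$$T(i,j)=(\mathcal R\xi)(i,j)+\gamma(\mathcal Rm_i)(i,j).$$

For $x\ne i$, let $\ell_x(i,j)$ be the probability that the latest transition from $i$ led to $j$, given $x_n=x$. Then

$$b(i)=\sum_jP(j|i)T(i,j),\qquad m_x(i)=(1-\varepsilon)b(i)+\varepsilon\sum_j\ell_x(i,j)T(i,j).\tag{14}$$

The first identity is stationarity. For the second, sum over the time $k$ of the latest visit to $i$. Given $x_k=i$, the table $\theta^K_k$ is independent of the subsequent trajectory.

The noise $\mathcal R\xi$ vanishes outside row $L$, and the only exit from $L$ leads to $L-2$. Thus (14) has the form $m=m^0+\gamma Mm$, where $M$ is a stochastic matrix on pairs $(x,i)$ and

$$m^0_x(i)=\varepsilon\gamma(1-q)\,1\{i=L\ne x\}.$$

It follows that $m\ge m^0\ge0$. In particular, $T(L-1,\cdot)$ is constant and is at least $t_0=\varepsilon\gamma^2qR(1-q)$, which does not depend on $L$.

For $2\le i\le L-1$, let $T^-(i)=T(i,i)=T(i,i-2)$ and $T^+(i)=T(i,i+1)$. Then $b(i)=(1-s)T^-(i)+sT^+(i)$.

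Upward moves have length one. Hence, when the chain is at $i$, the latest exit from $i-2$ was upward. Also, every downward exit from $i+1$ starts an excursion that ends with the move $i\to i+1$. Comparing the stationary frequencies of these moves, and using the Markov property, gives

$$\ell_i(i+1,i-1)=\frac{\pi(i+1)q}{\pi(i)s}=\frac1{1+R}=:t\qquad(2\le i\le L-2).$$

For $4\le i\le L-2$, equations (14) therefore give

$$\begin{aligned}T^-(i)&=\gamma\big[\tfrac34b(i)+\tfrac14\big((1-\varepsilon)b(i-2)+\varepsilon T^+(i-2)\big)\big],\\ T^+(i)&=\gamma\big[(1-\varepsilon)b(i+1)+\varepsilon\big(tT^-(i+1)+(1-t)T^+(i+1)\big)\big].\end{aligned}\tag{15}$$

Write this as $T=\gamma\mathcal PT$. The coefficients in each row of $\mathcal P$ are nonnegative and sum to one.

**The growth rate.** On sequences $z^i(\phi^-,\phi^+)$, the operator $\mathcal P$ acts through a positive $2\times2$ matrix. Let $\Lambda(z)$ be its Perron eigenvalue. Normalize the positive eigenvector by $(1-s)\phi^-+s\phi^+=1$, and put $g=\phi^+-\phi^-$. Then

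$$\Lambda\phi^-=\tfrac34+\tfrac14z^{-2}\big(1+\varepsilon(1-s)g\big),\qquad\Lambda\phi^+=z\big(1+\varepsilon(1-s-t)g\big).$$

Take $z=z_0$. We have $(q,s,t)=(\frac16,\frac13,\frac12)+O(\varepsilon)$, and the matrix is within $O(\varepsilon)$ of a fixed positive stochastic matrix. Thus $\Lambda=1+O(\varepsilon)$ and $g=O(\varepsilon)$. Subtracting the two equations gives $g=3\varepsilon/8+O(\varepsilon^2)$. Averaging them with weights $1-s$ and $s$ gives

$$\begin{aligned}\Lambda(z_0)&=1-q(1-z_0^{-1})(1-z_0^{-3})+\varepsilon g\big[qz_0^{-2}(1-s)+sz_0(1-s-t)\big]\\&=1-\frac{\varepsilon^2}{32}+\frac{\varepsilon^2}{16}+O(\varepsilon^3).\end{aligned}$$

If $\varepsilon^2H\ge32+\delta$ and $\varepsilon$ is small, then $\gamma\Lambda(z_0)>1$. By continuity, we can fix $z\in(1,z_0)$ with $\gamma\Lambda(z)>1$. Let $\phi$ be its eigenvector.

**Comparison.** Put $W^\pm(i)=z^i\phi^\pm/\max\phi-z^3$. Then $\gamma\mathcal PW\ge W$. Hence $Z=T-t_0z^{-L}W$ satisfies $Z\ge\gamma\mathcal PZ$ for $4\le i\le L-2$. It is also nonnegative at $i=2,3,L-1$. A negative minimum would contradict $\gamma<1$, so $Z\ge0$ throughout.

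Fix $i_0$, independent of $L$, with $W^\pm(i_0)\ge1$. For large $L$,

$$J^K\ge\pi(i_0)b(i_0)^2\ge(1-R)R^{i_0}t_0^2z^{-2L}.$$

By (13), the ratio $J^K/J$ is at least a positive constant times $(z_0/z)^{2L}$. Letting $L\to\infty$ proves part (c) and completes the proof of Theorem 4. ■

The construction needs only $\varepsilon\le1/4$ and $\gamma\Lambda(z_0)>1$. For example, $\varepsilon=0.2$ gives $\Lambda(z_0)\approx1.0013$, so it applies at $\gamma=0.999$.

### 5.3 A Safeguard

Ratios known on $K_x$ are also known on $K_x\setminus\{x\}$. One can therefore always leave self-transitions out of the partial model.

**Corollary 11** *Suppose that $x\notin K_x$ for every $x$. If $\eta\le\eta_0$, then $J^K\le(1+O(\eta))J$. For all $\varepsilon\le1/4$ and all $\gamma$, we have $J^K\le O(1+\lambda)J$.*

**Proof** In (12) we now have $B\mathcal R\xi=B\xi$ and $D(\mathcal R\xi)\le D(\xi)$. Theorem 9 gives the first claim. For the second, repeat the argument of Section 5.1 with $\omega\ge1/4$. ■

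## 6. Discussion and Future Work

A smaller variance in every update does not guarantee a smaller stationary error, even with an exact model and a lookup table. For the on-policy MSE and $\varepsilon\to0$, IPM-TD(0) is never worse than TD(0) by more than a factor $1+o(1)$ exactly when $\varepsilon=o((1-\gamma)^2)$. Leaving out self-transitions extends this guarantee to $\varepsilon=o(1-\gamma)$, and keeps the ratio bounded for each $\varepsilon\le1/4$ and $\gamma$.

These are worst case statements about stationary errors, and the examples for Theorem 4 use many states. The dependence of $\rho$ on a fixed number of states remains open. So do the exact critical curve for non-vanishing $\varepsilon$ and the sharpness of the range in Corollary 11.

## Appendix A. Proof of Proposition 3

Take states $1,2,3,4$, reward $r=\mathbf 1_3$, and a single nonempty known set $K_1=\{3,4\}$. Let

$$P(2|1)=1-2\alpha,\qquad P(3|1)=P(4|1)=P(2|4)=\alpha,\qquad P(4|4)=1-\alpha,$$

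and $P(1|2)=P(2|3)=1$. As $\alpha\to0$, we have $V\to r$ and $\pi(1),\pi(4)\to1/3$. Both stationary tables lie between $r$ and $H$ entrywise.

When $x_n=4$, the latest IPM update at state 1 had a target of at least $\gamma/2$. Thus $\theta^K_n(1)\ge\varepsilon\gamma/2$, which gives both lower bounds.

For TD(0), split the trajectory into excursions from state 1, and call $1\to2\to1$ *plain*. A plain excursion multiplies $\max(\theta(1),\theta(2))$ by at most $1-\varepsilon/H$. Fix $k$, and put $\beta=H(1-\varepsilon/H)^k$. The excursions before the current one are i.i.d. Hence, with probability tending to one:

- The current excursion avoids state 3 and is immediately preceded by $k$ plain ones.
- For each of the states 3 and 4, the latest $k$ completed excursions through it are each immediately preceded by $k$ plain ones.

At the start of each of these excursions, $\theta(1),\theta(2)\le\beta$. Each such excursion through 3 moves $\theta(3)$ a fraction $\varepsilon$ toward $[1,1+\beta]$. Each one through 4 ends by moving $\theta(4)$ a fraction $\varepsilon$ toward $[0,\beta]$, and self-transitions only decrease $\theta(4)$.

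When the current excursion starts, $\theta(3)-1$ and $\theta(4)$ are therefore at most $\beta+H(1-\varepsilon)^k\le2\beta$. During that excursion, $\max(\theta(1),\theta(2),\theta(4))$ cannot increase. Hence every entry of $\theta_n-r$ lies in $[0,2\beta]$. Let $\alpha\to0$ and then $k\to\infty$. ■

## Appendix B. Proof of Lemma 7

### B.1 Stacks and Cycles

Give each state $x$ a stack of *cards* $(x,k)$, $k\ge0$, pointing independently to states drawn from $P(\cdot|x)$. The walk from $y$ uses the first unused card at its current state. Almost surely it uses every card exactly once.

Let $f(\alpha)$ be the value of $a_n$ when card $\alpha$ is used, and let $\sigma(\alpha)$ be the next card used. Write $Sf(x,k)=f(x,k+1)$. By (9),

$$Sf=(1-\varepsilon)f+\varepsilon\Gamma\cdot(f\circ\sigma),\qquad f(\cdot,0)=v_0,\tag{16}$$

where $\Gamma\le\gamma'$ depends only on the card. In this appendix, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2$ over cards. The proof of Lemma 6 gives $|f|<\infty$, and $\mathrm E|f|^2=v_0^TQ_yv_0$.

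Erase loops from the walk as they form. Each erasure removes a cycle of cards. Let $\tau(\alpha)$ be the successor of $\alpha$ in its cycle. The walk returns to $y$ infinitely often, so the cycles partition the cards and $\tau$ is a bijection. When the cycle containing $\alpha$ is erased, $\tau(\alpha)$ is the first unerased card in the stack to which $\alpha$ points.

*The map $\tau$ does not depend on $y$.* We repeat Wilson's argument. Let $(C_i)$ and $(C'_j)$ be the cycle sequences for two starting states, and suppose that $C_1,\dots,C_{i-1}$ occur in the second. Let $C'_j$ be the first cycle of the second sequence that meets $C_i$, and let $\alpha$ be a common card.

The card $\tau(\alpha)$ is still present when $C'_j$ is erased, so $\tau'(\alpha)$ is no later in that stack. If it were earlier, it would belong to some $C_l$ with $l<i$. Then $C_l=C'_j$, contradicting $\alpha\in C_i$. Thus $\tau'(\alpha)=\tau(\alpha)$. Continuing around the cycle gives $C'_j=C_i$, which completes the induction.

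Define $f^*$ by (16) with $\tau$ in place of $\sigma$. It is uniquely determined by processing the cycles in order, and it does not depend on $y$. For each cycle $C$, convexity gives

$$\sum_C(Sf^*)^2\le(1-\varepsilon+\varepsilon\gamma'^2)\sum_C(f^*)^2.$$

Telescoping gives $|f^*|^2\le2H|v_0|^2/\varepsilon$. Define $Q^*$ by $v_0^TQ^*v_0=\mathrm E|f^*|^2$. By Minkowski's inequality, it suffices to prove the pathwise bound

$$|f^*-f|\le(10\eta+100\eta^2)|f|.\tag{17}$$

### B.2 Comparing the Two Orders

Split each stack into *blocks*, one for each maximal period that its state spends on the loop-erased path. The starting state has one infinite block. Let $\beta$ send each card to the next card in its block, and send the last card of a finite block to the first. We claim that $\sigma=\beta\circ\tau$.

If $\alpha$ adds a state to the path, then $\sigma(\alpha)$ is the first card of the new block. The card $\alpha$ is erased when that state leaves the path, so $\tau(\alpha)$ is the last card of the block. If instead $\alpha$ closes a loop, its target stays on the path, and $\sigma(\alpha)$ is the card following $\tau(\alpha)$. This proves the claim.

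Put $\nabla=S-I$, $N(f)^2=|f|^2+\varepsilon^{-2}|\nabla f|^2$, and $h=f-f\circ\beta$. For every $g\in\ell^2$,

$$|h|^2\le9\varepsilon N(f)^2,\qquad|\langle g,h\rangle|\le5\varepsilon N(g)N(f).\tag{18}$$

By Cauchy–Schwarz, it is enough to prove (18) with all sums restricted to one block. On the infinite block, $h=-\nabla f$ and the claim is immediate. On a finite block $[j,l]$ of length $k$, we have $h_i=-\nabla f_i$ for $i<l$, and $h_l=f_l-f_j$.

If $k\le1/\varepsilon$, then $h_l^2\le k|\nabla f|^2\le\varepsilon N(f)^2$. Also,

$$|\langle g,h\rangle|=\Big|\sum_{i<l}(g_l-g_i)\nabla f_i\Big|\le k|\nabla g||\nabla f|\le\varepsilon N(g)N(f).$$

If $k>1/\varepsilon$, then

$$\max_if_i^2\le|f|^2/k+2|f||\nabla f|\le2\varepsilon N(f)^2,$$

and likewise for $g$. Thus $h_l^2\le8\varepsilon N(f)^2$ and $|g_lh_l|\le4\varepsilon N(g)N(f)$. The other terms of $\langle g,h\rangle$ contribute at most $|g||\nabla f|\le\varepsilon N(g)N(f)$.

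In both cases, the terms $i<l$ contribute at most $\varepsilon^2N(f)^2$ to $|h|^2$. This proves (18).

### B.3 Conclusion

The difference $g=f^*-f$ satisfies

$$Sg=(1-\varepsilon)g+\varepsilon\Gamma\cdot\big((g+h)\circ\tau\big),\qquad g(\cdot,0)=0.$$

Let $U=|\Gamma\cdot((g+h)\circ\tau)|\le\gamma'|g+h|$. Since $|Sg|=|g|$, we get $|g|\le U$, and then $N(g)^2\le5U^2$. Since $\sigma$ is injective, (16) gives $N(f)^2\le5|f|^2$. By (18),

$$U^2\le\gamma'^2\big(U^2+50\varepsilon U|f|+45\varepsilon|f|^2\big).$$

As $1-\gamma'^2\ge1/(2H)$, this implies $U^2\le100\eta^2U|f|+90\eta^2|f|^2$. Solving for $U$ proves (17). ■

## Appendix C. Proof of Lemma 10

Take two sides $S_0,S_1$, each with $N$ states, where $N$ is even. From $S_0$, the chain stays with probability $1/2$ and otherwise moves uniformly to $S_1$. From $S_1$, it moves uniformly to $S_0$.

The reward is $0$ on $S_0$, $+1$ on half of $S_1$, and $-1$ on the other half. Then $V=r$ and $\xi(x,y)=\gamma r(y)$. Let $K_x=\{x\}\cup\{r=1\}$ for $x\in S_0$, and let the other known sets be empty. Self-transitions have stationary probability $1/3$, and on them $\mathcal R\xi=\gamma/3$.

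**IPM has a large error.** Use the notation of Lemma 5, with $\nu=\mathcal R\xi$. Stationarity gives $0=\mathrm Ed=\gamma\mathrm Ec-\mathrm Ea$. Combined with (6), this yields $\mathrm Ea=-\gamma\varepsilon H\,\mathrm E[\chi d]$. Hence

$$A\ge\gamma\varepsilon H(\gamma/9-\Delta).$$

If $\Delta\le1/36$, then $A\ge\varepsilon H/72$. Otherwise $\|d\|\le1+\Delta\le37\Delta$, and (8) gives $\Delta^2\le37^2\varepsilon\Delta^2+74\varepsilon A\Delta$. For small $\varepsilon$, it follows that

$$A\ge\frac{\Delta}{148\varepsilon}\ge\frac{\varepsilon H}{148\cdot36\cdot33}.$$

In both cases, $J^K=A^2$ is at least an absolute constant times $\varepsilon^2H^2$.

**TD(0) has a small error.** Fix $\varepsilon,\gamma$ and let $N\to\infty$. In this part, constants in $O(\cdot)$ may depend on $\varepsilon,\gamma$. We first show that the average of $e_n$ over either side tends to zero in $L^2$.

A *round* is a sojourn in $S_0$ followed by one visit to $S_1$. Rounds are i.i.d. The table at the start of a round depends only on the earlier rounds and the opening state. Observing at a stationary time biases only the duration of the current round, during which the table has changed in at most one entry. It therefore suffices to consider the start of a round.

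Both side averages have mean zero, by the symmetry that exchanges the halves of $S_1$. We use the Efron–Stein inequality (Steele, 1986): the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling each variable.

Resampling the opening state contributes $O(N^{-2})$. Resampling an earlier round changes at most five entries by the start of the following round. From then on, the difference $v_n$ evolves by $G_n$. By (9), its $\ell^1$ norm satisfies

$$|v_{n+1}|_1-|v_n|_1\le\varepsilon(\gamma'|a_{n+1}|-|a_n|).$$

Summing shows that $\sup_n|v_n|_1$ and $\sum_n|a_n|$ are both $O(1)$.

Let $\bar v_j$ be the average of the difference over one side, at the start of the $j$th later round. Then $|\bar v_j|=O(1/N)$. Each round enters that side at a uniform state, independent of the entries on that side at the start of the round. Hence $\sum_j\mathrm E|\bar v_j|\le\mathrm E\sum_n|a_n|=O(1)$, and so $\sum_j\mathrm E\bar v_j^2=O(1/N)$. By stationarity of the rounds, this is the Efron–Stein sum over all earlier rounds. The side averages thus tend to zero in $L^2$.

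A move between sides reads a uniform entry of the other side. Therefore

$$\mathrm E[au]=-\mathrm E[(1-\gamma p_x)a^2]+o(1)\le-J/2+o(1).$$

Since $\|d\|\le1+3\sqrt J$, identity (7) gives $J\le\varepsilon(2+18J)+o(1)$. For $\varepsilon\le1/36$ and large $N$, we obtain $J\le5\varepsilon$. Also $J>0$ by (11). Dividing the two estimates proves the lemma. ■

## References

M. Alharbi, M. Roozbehani, and M. Dahleh. Sample efficient reinforcement learning with partial dynamics knowledge. arXiv:2312.12558, 2023.

P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 49:95–119, 1991.

C. J. Geyer. Conditioning in Markov chain Monte Carlo. *Journal of Computational and Graphical Statistics*, 4:148–154, 1995.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

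R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. arXiv:2010.14657, 2020.

H.-R. Pan and B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.

Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22:95–121, 1996.

R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In *Conference on Learning Theory*, 2019.

J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14:753–758, 1986.

A. Tamar, D. Di Castro, and R. Meir. Integrating a partial model into model free reinforcement learning. *Journal of Machine Learning Research*, 13:1927–1966, 2012.

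D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *ACM Symposium on Theory of Computing*, pages 296–303, 1996.
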